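\documentclass[a4paper,10pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{la}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}

\title[A Short Proof for the HJB Penalty Method]{A Short Convergence Proof for a Penalty Method for Monotone Discrete Hamilton-Jacobi-Bellman (HJB) Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Witte and Reisinger showed that a discrete HJB equation with finitely many controls is approximated to order $1/\rho$ by a penalised equation with parameter $\rho$, and that a Newton-type iteration solves the penalised equation in finitely many steps. We give a short, self-contained proof of these results, including the unique solvability of both equations. The error estimate comes from one chain of inequalities and needs no a priori bound, residual estimate or compactness argument. It has an explicit constant, which is attained in an example. We assume that every matrix obtained by choosing a control in each row has a non-negative inverse. The original proofs use this property too. The row sum conditions stated with them do not imply it, and under those conditions it is necessary for unique solvability for all right hand sides.
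\bigskip

\noindent\textit{Key Words:} HJB Equation, Penalty Method, Penalisation Error, Monotone Matrix, Policy Iteration\bigskip

\noindent\textit{2020 Mathematics Subject Classification:} 65M12, 65K15, 93E20
\end{abstract}

\maketitle

\section*{Introduction}

Many pricing and hedging problems in finance are stochastic control problems, whose value functions satisfy Hamilton-Jacobi-Bellman (HJB) equations. With a finite control set $\Sc$, each time step of an implicit finite difference scheme leads to a nonlinear system
\[
\min\{A_sx-b_s : s\in\Sc\}=0
\]
in $\R^N$. This system can be solved by policy iteration (cf.\,\cite{Howard,FL,BMZ}). Witte and Reisinger \cite{WR11}, building on the treatment of American options in \cite{FV}, proposed instead to keep the equation of one control $s_0$ and to enforce the inequalities of the other controls by a penalty of strength $\rho>0$. Their main result is that the penalised solution $x_\rho$ lies within $O(1/\rho)$ of the exact solution $x^*$ and can be computed by finitely many linear solves \cite[Theorems 2.6 and 3.5]{WR11}.

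The proof of the rate in \cite{WR11} has four stages. It bounds $x_\rho$ uniformly in $\rho$, deduces that the residual of $x_\rho$ is $O(1/\rho)$, identifies the limit by compactness, and passes from the residual to the error along subsequences. Uniqueness of $x_\rho$ and monotonicity of the iteration each take a further analysis of four cases. The simplest earlier proof of the rate known to us is that of \cite[Theorem 3.7]{WR12}, given for a closely related penalty. It replaces the fourth stage by a direct comparison and keeps the first three. Later work treats power penalties \cite{ZY} and systems with interconnected obstacles \cite{RZ}.

In this paper, we dispense with the first three stages. We assume that every matrix assembled row by row from the $A_s$ has a non-negative inverse, and we let $K$ be the largest maximum norm of these inverses. Subtracting the two equations shows at once that $e:=x^*-x_\rho$ satisfies
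\[
(1+\rho)\min_{s\in\Sc}A_se\;\leq\;A_{s_0}x^*-b_{s_0}.
\]
The right hand side does not involve $x_\rho$, so nothing has to be known about $x_\rho$ beforehand. Together with $e\geq0$, one matrix inversion gives
\[
\|x^*-x_\rho\|_\infty\leq\frac{K}{1+\rho}\,\|A_{s_0}x^*-b_{s_0}\|_\infty\qquad\text{for all }\rho>0.
\]
Existence and uniqueness for both equations, the sign of $e$, and finite termination all follow from one elementary lemma.

That lemma is not new. It is the standard argument for Howard's algorithm (cf.\,\cite{Howard}, \cite[Theorem 2.1]{BMZ} and \cite[Appendix A]{WR11}), and we include its proof. Penalised equations are read as Bellman equations in \cite{FL} and \cite[Section 5.2]{AF}, and monotone convergence in $\rho$ is obtained by comparison in \cite[Theorem 2.6]{RZ}. The combination of residuals in \eqref{eq:facts} below appears as a penalty scheme for American options in \cite[Problem 4.1]{RW12}. The vector $A_{s_0}x^*-b_{s_0}$ plays the role of a Lagrange multiplier, and measuring a penalisation error by the multiplier of the exact problem is a classical idea in optimisation (cf.\,\cite{Bertsekas}). Our contribution is the direct proof of Theorem \ref{thm:error}, with its explicit constant, and the shortening of the whole analysis that results.

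\subsection*{Structure of this Paper}
Sections \ref{sec:problem}--\ref{sec:iteration} contain the complete proof and use no outside results. The convergence of the discretisation to a viscosity solution is a separate question, which we do not consider.\medskip

\paragraph{\it Section \ref{sec:problem}} We state the discrete problem and our assumption, and we prove the lemma on Howard's algorithm.\medskip

\paragraph{\it Section \ref{sec:penalty}} We show that the lemma applies to the penalised problem, and we estimate the penalisation error.\medskip

\paragraph{\it Section \ref{sec:iteration}} We identify the iteration of \cite{WR11} with that of the lemma.\medskip

\paragraph{\it Section \ref{sec:example}} We check the assumption for the option pricing example of \cite{WR11}.\medskip

\paragraph{\it Appendix \ref{app}} We compare our assumption with the conditions listed in \cite{WR11}.

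\section{Problem Formulation}\label{sec:problem}

Inequalities, minima and maxima of vectors are taken componentwise. Let $\Sc$ be a non-empty finite set, and let $A_s\in\R^{N\times N}$ and $b_s\in\R^N$ for $s\in\Sc$. We call $R_s(x):=A_sx-b_s$ the residual of the control $s$.

\begin{prob}\label{prob:hjb}
Find $x^*\in\R^N$ with $F(x^*)=0$, where
\[
F(x):=\min_{s\in\Sc}R_s(x).
\]
\end{prob}

A \emph{policy} $\pi\in\Sc^N$ chooses a control $\pi_i$ for each row $i$. We write $A_\pi$ and $b_\pi$ for the matrix and the vector whose $i$-th rows are those of $A_{\pi_i}$ and $b_{\pi_i}$. A square matrix $A$ is \emph{monotone} if $Av\geq0$ implies $v\geq0$. Such a matrix is invertible, since $Av=0$ forces $\pm v\geq0$. Monotonicity is therefore the same as having a non-negative inverse.

\begin{ass}\label{ass}
For every policy $\pi$, the matrix $A_\pi$ is monotone.
\end{ass}

This assumption is in force throughout Sections \ref{sec:problem}--\ref{sec:iteration}.

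\begin{remark}
In \cite[Problem 1.3]{WR11}, sign and row sum conditions are imposed with the aim of making every $A_\pi$ a non-singular M-matrix, and the proofs there rely on $A_\pi^{-1}\geq0$. As printed, those conditions allow singular matrices, for which the results can fail. Appendix \ref{app} shows that, under those conditions, Assumption \ref{ass} holds exactly when Problem \ref{prob:hjb} is uniquely solvable for all vectors $b_s$. We thus cover every family of matrices in \cite{WR11} for which the statements made there are true.
\end{remark}

\begin{remark}
The equation with ``max'' in place of ``min'' reduces to Problem \ref{prob:hjb} on replacing $x$ by $-x$ and each $b_s$ by $-b_s$.
\end{remark}

The following form of Howard's argument will serve for both the original and the penalised problem.

\begin{la}\label{la:howard}
Let $H:\R^N\to\R^N$. Suppose that to each $y\in\R^N$ is assigned an affine map $H_y$ with a monotone matrix such that
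\begin{equation}\label{eq:touch}
H\leq H_y\ \text{ on }\R^N\qquad\text{and}\qquad H(y)=H_y(y).
\end{equation}
\begin{itemize}
\item[(i)] If $H(x)\leq0\leq H(z)$, then $x\leq z$. In particular, $H$ has at most one zero.
\item[(ii)] Suppose there are at most $\kappa<\infty$ different maps $H_y$. Given any $x^0$, define $x^{n+1}$ by $H_{x^n}(x^{n+1})=0$. Then $x^1\leq x^2\leq\ldots$, and $H(x^n)=0$ for all $n\geq\kappa$.
\end{itemize}
\end{la}
\begin{proof}
By monotonicity, $H_y(x)\leq H_y(z)$ implies $x\leq z$. Part (i) therefore follows from $H_x(x)=H(x)\leq H(z)\leq H_x(z)$.

For (ii), let $n\geq1$. We have
\[
H_{x^n}(x^n)=H(x^n)\leq H_{x^{n-1}}(x^n)=0=H_{x^n}(x^{n+1}),
\]
so $x^n\leq x^{n+1}$. Each $H_y$ has exactly one zero, so the chain $x^1\leq\ldots\leq x^{\kappa+1}$ takes at most $\kappa$ values. Hence $x^m=x^{m+1}$ for some $m\leq\kappa$. The sequence is constant from there on, and $H(x^m)=H_{x^m}(x^{m+1})=0$.
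\end{proof}

\begin{theorem}\label{thm:hjb}
Problem \ref{prob:hjb} has exactly one solution $x^*$, and $F(x)\leq0$ implies $x\leq x^*$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{la:howard} with $F_y(x):=A_\pi x-b_\pi$, where $\pi$ chooses in each row a control that attains the minimum in $F(y)$.
\end{proof}

\section{Penalisation of the Discrete Problem}\label{sec:penalty}

\subsection{The Penalised Problem}
We write the penalised equation of \cite{WR11} in terms of residuals, using $-\max\{b_s-A_sx,0\}=\min\{R_s(x),0\}$.

\begin{prob}\label{prob:pen}
Given $s_0\in\Sc$ and $\rho>0$, find $x_\rho\in\R^N$ with $G(x_\rho)=0$, where
\[
G(x):=R_{s_0}(x)+\rho\sum_{s\neq s_0}\min\{R_s(x),0\}.
\]
\end{prob}

\begin{theorem}\label{thm:pen}
Problem \ref{prob:pen} has exactly one solution $x_\rho$.
\end{theorem}
\begin{proof}
Let $D_s^y$ be the diagonal matrix whose $i$-th diagonal entry is $1$ if $(R_s(y))_i<0$ and $0$ otherwise. Consider the affine map $G_y$ and its matrix $J_G(y)$, given by
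\begin{equation}\label{eq:Gy}
G_y(x):=R_{s_0}(x)+\rho\sum_{s\neq s_0}D_s^yR_s(x),\qquad
J_G(y):=A_{s_0}+\rho\sum_{s\neq s_0}D_s^yA_s.
\end{equation}
In $G_y$, each minimum in $G$ is replaced by an argument that attains it at $y$, so \eqref{eq:touch} holds. There are at most $2^{N(|\Sc|-1)}$ such maps.

Suppose that $J_G(y)v\geq0$. The $i$-th entry of $J_G(y)v$ is a non-empty sum of positive multiples of numbers $(A_sv)_i$, so one of these numbers is non-negative. Choosing such a control in each row gives a policy $\pi$ with $A_\pi v\geq0$, and so $v\geq0$. Thus $J_G(y)$ is monotone, and Lemma \ref{la:howard} applies.
\end{proof}

\subsection{The Penalisation Error}
We now come to the main estimate. Set
\[
K:=\max_{\pi\in\Sc^N}\|A_\pi^{-1}\|_\infty,
\]
a constant that depends only on the matrices $A_s$.

\begin{theorem}\label{thm:error}
Under Assumption \ref{ass}, for every $\rho>0$, the solutions to Problems \ref{prob:hjb} and \ref{prob:pen} satisfy $x_\rho\leq x^*$ and
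\begin{equation}\label{eq:error}
\|x^*-x_\rho\|_\infty\leq\frac{K}{1+\rho}\,\|A_{s_0}x^*-b_{s_0}\|_\infty.
\end{equation}
\end{theorem}
\begin{proof}
The equation $G(x_\rho)=0$ implies
\begin{equation}\label{eq:facts}
F(x_\rho)\leq0\qquad\text{and}\qquad R_{s_0}(x_\rho)+\rho R_s(x_\rho)\geq0\quad\text{for all }s\in\Sc.
\end{equation}
The first inequality holds because $G$ is positive in any row in which all residuals are positive. The second follows from $G\leq R_{s_0}+\rho R_s$ if $s\neq s_0$, and from $G\leq R_{s_0}$ if $s=s_0$.

Let $e:=x^*-x_\rho$. By the first inequality and Theorem \ref{thm:hjb}, we have $e\geq0$. Choose a policy $\pi$ with $A_\pi e=\min_{s\in\Sc}A_se$. Since $A_se=R_s(x^*)-R_s(x_\rho)$, the second inequality gives, for every $s\in\Sc$,
\begin{equation}\label{eq:key}
(1+\rho)A_\pi e\;\leq\;A_{s_0}e+\rho A_se\;\leq\;R_{s_0}(x^*)+\rho R_s(x^*).
\end{equation}
Taking the minimum over $s$ removes the last term, because $F(x^*)=0$. Multiplying by $A_\pi^{-1}\geq0$, we obtain
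\[
0\leq e\leq\frac{A_\pi^{-1}R_{s_0}(x^*)}{1+\rho},
\]
which proves \eqref{eq:error}.
\end{proof}

The three statements that prepare the error estimate in \cite{WR11} (Lemmas 2.3 and 2.4 and Corollary 2.5 there) are now consequences of it.

\begin{cor}
The family $(x_\rho)_{\rho>0}$ is bounded, $\|F(x_\rho)\|_\infty\leq C/(1+\rho)$ with $C$ independent of $\rho$, and $x_\rho$ increases to $x^*$ as $\rho\to\infty$.
\end{cor}
\begin{proof}
As $F$ is Lipschitz continuous, everything except the monotonicity in $\rho$ follows from \eqref{eq:error}. Raising $\rho$ can only lower $G$, so the monotonicity follows from Lemma \ref{la:howard}(i).
\end{proof}

\begin{remark}
Equality can hold in \eqref{eq:error} for all $\rho$. Take $N=1$ and two controls, with $R_{s_0}(x)=x$ and $R_{s_1}(x)=x-1$. Then $K=1$, $x^*=R_{s_0}(x^*)=1$ and $x_\rho=\rho/(1+\rho)$.
\end{remark}

\begin{remark}
The penalty enters the proof only through \eqref{eq:facts}, so the same lines give the estimate of \cite[Theorem 3.7]{WR12}. There, $\Sc$ is a compact interval, $A_s$ and $b_s$ are continuous in $s$, and the $A_s$ are strictly diagonally dominant M-matrices. Thus every $A_\pi$ is monotone, all minima over $s$ are attained, and $K<\infty$. The penalised equation is
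\[
R_{s_0}(x_\rho)=\rho\max_{s\in\Sc}\Pi(-R_s(x_\rho)),
\]
where $\Pi$ acts componentwise by functions that vanish for $t\leq0$ and are at least $ct$ for $t>0$, with $c>0$. Any solution satisfies \eqref{eq:facts} with $c\rho$ in place of $\rho$. Lemma \ref{la:howard}(i) does not use finiteness, so \eqref{eq:error} holds with denominator $1+c\rho$ whenever $x^*$ and $x_\rho$ exist.
\end{remark}

\section{The Iterative Method for the Penalised Problem}\label{sec:iteration}

With $J_G$ as in \eqref{eq:Gy}, the iteration of \cite[Algorithm 3.2]{WR11} reads as follows.

\begin{alg}\label{alg}
Choose any $x^0\in\R^N$ and, for $n=0,1,\ldots$, compute $x^{n+1}$ from
\[
J_G(x^n)(x^{n+1}-x^n)=-G(x^n).
\]
\end{alg}

\begin{theorem}\label{thm:alg}
Under Assumption \ref{ass}, for every $\rho>0$ and every $x^0$, Algorithm \ref{alg} is well defined, $x^n\leq x^{n+1}$ for $n\geq1$, and $x^n=x_\rho$ for all $n\geq2^{N(|\Sc|-1)}$.
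\end{theorem}
\begin{proof}
Since $G_y(x)=G(y)+J_G(y)(x-y)$, the algorithm solves $G_{x^n}(x^{n+1})=0$. This is the iteration of Lemma \ref{la:howard}(ii), whose hypotheses were checked in the proof of Theorem \ref{thm:pen}.
\end{proof}

\section{An Example from Finance}\label{sec:example}

The application in \cite[Section 4.1]{WR11} is a European option with volatility $\sigma>0$, borrowing rate $r_b$, lending rate $r_l$ and stock borrowing fee $r_f$, where $r_b\geq r_l\geq r_f\geq0$. The controls are the pairs
\[
s=(r,q)\in\{(r_l,0),\ (r_b,0),\ (r_l,r_f),\ (r_b,r_b-r_l+r_f)\}.
\]
In a fully implicit step of length $k$, each $b_s$ is the vector $V$ of values from the preceding step. The matrix $A_s$ is tridiagonal, and its boundary rows are those of the identity. The entries in an interior row $i$ are
\[
-\tfrac k2\big(i^2\sigma^2-i(r-q)\big),\qquad 1+k(i^2\sigma^2+r),\qquad -\tfrac k2\big(i^2\sigma^2+i(r-q)\big).
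\]

\begin{cor}
If $\sigma^2\geq r_b$, then Assumption \ref{ass} holds, and $K\leq1$ on every grid. The penalisation error of one time step is then at most $\|A_{s_0}x^*-V\|_\infty/(1+\rho)$.
\end{cor}
\begin{proof}
All four controls satisfy $0\leq r-q\leq r_b$. Hence every $A_\pi$ has non-positive off-diagonal entries, and $A_\pi\one\geq\one$, where $\one$ is the vector of ones. By Proposition \ref{prop:ass}(i), $A_\pi^{-1}\geq0$. It follows that $A_\pi^{-1}\one\leq\one$, that is, $\|A_\pi^{-1}\|_\infty\leq1$. Now apply Theorem \ref{thm:error}.
\end{proof}

\section{Conclusion}

For finitely many controls and monotone policy matrices, the analysis of the penalty method of \cite{WR11} needs only two arguments. Howard's argument gives unique solvability of both discrete problems and finite termination of the iteration. The inequality \eqref{eq:key} gives the first order error estimate, with a constant expressed through the residual of the unpenalised control at the exact solution.

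\appendix
\section{The Assumption on the Matrices}\label{app}

The conditions in \cite[Problem 1.3]{WR11} ask that each $A_s$ have a positive diagonal, no positive entry off the diagonal and no negative row sum, and that one row, the same for all $s$, have a positive sum. They are met by
\[
A_s=\begin{pmatrix}1&0&0\\0&1&-1\\0&-1&1\end{pmatrix},\qquad b_s=0,\qquad s\in\Sc.
\]
Here every vector $(0,t,t)^{T}$ solves both Problem \ref{prob:hjb} and Problem \ref{prob:pen}, so uniqueness fails, and with it the error estimate. What is missing is a connectivity condition (cf.\,\cite[Theorem 3.5]{AF}). The later paper \cite{WR12} avoids the issue by requiring strict diagonal dominance. The next proposition, whose first part is standard, shows that Assumption \ref{ass} is the weakest possible repair in terms of the matrices alone.

\begin{prop}\label{prop:ass}
Suppose that every $A_s$ has non-positive off-diagonal entries and non-negative row sums.
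\begin{itemize}
\item[(i)] If all row sums are positive, then Assumption \ref{ass} holds.
\item[(ii)] In general, Assumption \ref{ass} holds if and only if Problem \ref{prob:hjb} has exactly one solution for every choice of the vectors $b_s$.
\end{itemize}
\end{prop}
\begin{proof}
(i) If the smallest entry $v_i$ of a vector $v$ is negative, then $(A_\pi v)_i\leq v_i\,(A_\pi\one)_i<0$. Hence $A_\pi v\geq0$ implies $v\geq0$.

(ii) One direction is Theorem \ref{thm:hjb}. For the other, suppose that $A_\pi v=0$ with $v\neq0$. Set $(b_s)_i:=0$ if $s=\pi_i$ and $(b_s)_i:=-1$ otherwise. Then $F(tv)=0$ for all sufficiently small $|t|$, contrary to uniqueness. So every $A_\pi$ is invertible. The argument of (i) gives $(A_\pi+\varepsilon I)^{-1}\geq0$ for $\varepsilon>0$, and letting $\varepsilon\to0$ gives $A_\pi^{-1}\geq0$.
\end{proof}

\end{document}
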